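# Learning Factored POMDPs from Uncalibrated Sensors: Polynomial Sample Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully observed factored Markov decision process can be learned from a number of episodes polynomial in its description length. We study the partially observed case, where each hidden variable can be examined only through two noisy sensors whose laws are unknown. Suppose that each variable has at most $\kappa$ parents. We first show that $\kappa+2$ sensor readings per episode suffice to learn the trajectory distribution of every history-dependent policy to accuracy $\epsilon$. For fixed $\kappa$, the number of episodes is polynomial in the size of the model and scales as $\widetilde O(\epsilon^{-2})$. The transitions are arbitrary and the sensors need not be identifiable. For fixed alphabets, the algorithm runs in polynomial time given a planner. We then show that for every $\kappa\ge2$, a learner limited to $\kappa+1$ readings needs exponentially many episodes. The upper bound rests on a dimension-free coupling lemma for latent variables, which also extends the subadditivity of total variation distance to hidden Bayesian networks.

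## 1 Introduction

Large decision problems are usually described by many state variables, each depending on a few others. When these variables are observed, the cost of reinforcement learning (RL) is governed by the length of the description rather than by the number of states (Kearns and Koller, 1999). When they are hidden, the model is a factored partially observable Markov decision process, or factored POMDP (Boutilier and Poole, 1996). Some information about the hidden state is then necessary (Krishnamurthy et al., 2016). Existing theory supplies it through revealing emissions, states disclosed in hindsight, or repeated observations. These guarantees treat the state as one object, and so they are exponential in the number $n$ of variables.

Two difficulties arise when the information comes from noisy sensors attached to individual variables. First, undoing the noise of one sensor amplifies errors by a constant, so undoing all of them amplifies errors exponentially in $n$. Second, the sensors cannot be calibrated in advance. Two noisy copies of an isolated fair bit determine only the product of their correlations with that bit. Neighboring variables may remove the ambiguity, but their dependence on the bit can be arbitrarily weak, or confined to states that are hard to reach.

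This leaves two questions.

- Can a factored POMDP with arbitrary transitions be learned from polynomially many episodes when its hidden variables are accessible only through unknown noisy sensors?
- How many sensor readings per episode does this require?

**Main contributions:** We answer both questions for models with two sensors per variable and at most $\kappa$ parents per variable. The two sensors may be independent uses of one device.

- We give a reward-free algorithm that uses $\kappa+2$ readings per episode and polynomially many episodes (Theorem 4.1). It needs no rank, mixing or reachability condition on the transitions, and no bound on the number of children. If one sensor per variable is visible during control, the algorithm requests just one extra reading per episode.
- We prove that two hidden models that nearly agree on small groups of readings nearly agree on whole trajectories (Theorem 4.2). Their parameters may be far apart.
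- We prove that $\kappa+1$ readings per episode force exponentially many episodes, even with constant alphabets and constant sensor quality (Theorem 5.1). Thus $\kappa+2$ is the exact threshold for every $\kappa\ge2$.

**Notations:** We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm on arrays and the $\ell_1\to\ell_1$ norm on linear maps. Stochastic matrices have columns summing to one, and $X(s)$ is column $s$ of $X$. A matrix indexed by a variable acts on that variable's coordinate of an array and leaves the other coordinates unchanged. We write $X_W=\bigotimes_{w\in W}X_w$.

## 2 Related work

**Factored models:** Kearns and Koller (1999) and Osband and Van Roy (2014) give polynomial guarantees for fully observed factored MDPs, assuming a planner. Misra et al. (2021) allow rich observations from which the factors can be decoded exactly. Sallans (1999) and Katt et al. (2019) give learning methods for factored POMDPs without polynomial sample bounds.

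**Revealing POMDPs and hindsight information:** Jin et al. (2020), Liu et al. (2023) and Chen et al. (2023a) learn POMDPs with well-conditioned emission matrices. Lee et al. (2023) assume that the entire state is disclosed after each episode. Guo et al. (2024) instead provide extra noisy observations of the entire state. These POMDP bounds grow with the number of joint states. Shi et al. (2023) consider exact queries to part of a vector-valued state. They prove hardness for unstructured transitions and identify tractable subclasses, including independently evolving coordinates. Our variables interact, and our queries pass through unknown noise.

**Latent variable models:** Proxy and tensor methods recover hidden parameters under nondegeneracy conditions on a third view (Kuroki and Pearl, 2014; Anandkumar et al., 2014; Bhaskara et al., 2014). In POMDPs these become rank conditions on the transitions (Azizzadenesheli et al., 2016). Our coupling lemma assumes nothing about the third view. It inverts two modes of a tensor, as in Jennrich's method (Harshman, 1970), and compares mixing measures in transport distance, as in Nguyen (2013). Daskalakis and Pan (2017) prove subadditivity of distances for observed Bayesian networks.

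**Other techniques:** Exploring by planning in a fitted model, and ending each roll-in with a uniform action, follows Agarwal et al. (2020). Cheng et al. (2022) certify all policies from a bound on the sum of the errors of several independent tasks. Our stopping rule likewise uses only a total error. Our lower bound uses secure multiparty computation to protect a circuit against probing, an idea from Ishai et al. (2003).

## 3 Problem formulation

### 3.1 Episodic factored POMDP

An episode has $H$ time slices, each containing at most $n$ nodes. Let $N\le nH$ be the total number of nodes. Node $v$ has a hidden value $z_v\in[S]$. After slice $h<H$, the agent chooses an action $a_h$ from a finite product set.

The nodes are generated in a fixed order, slice by slice. Each has a known parent set $U_v$ with $|U_v|\le\kappa$, and
$$z_v\sim T_v(\cdot\mid z_{U_v},b_v).$$
A node of slice $h$ is of one of two known types.

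- A *transition node* has its parents in slice $h-1$. Its local action $b_v$ consists of specified coordinates of $a_{h-1}$ and takes $A_v\le A$ values.
- A *static node* has its parents among the earlier nodes of slice $h$. Its local action is trivial, so $A_v=1$.

All nodes of the first slice are static. We call $W_v=U_v\cup\{v\}$ the *window* of $v$.

Each node also produces two readings in $[D]$, with independent noise:
$$x_v\sim X_v(\cdot\mid z_v),\qquad y_v\sim Y_v(\cdot\mid z_v).$$
Write $o_v=(x_v,y_v)$, and let $E_v$ be the stochastic matrix with columns $X_v(s)\otimes Y_v(s)$. The entire model $\theta=(T_v,X_v,Y_v)_v$ is unknown.

**Assumption 3.1 (Revealing sensors).** Every $X_v$ and $Y_v$ is *$\alpha$-revealing*, meaning that it has a left inverse of norm at most $1/\alpha$.

We denote such a left inverse by $\dagger$. Necessarily $\alpha\le1$. This is the usual revealing condition, imposed on one variable at a time.

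### 3.2 Learning with a budget of readings

A known subset of the readings is *visible*: the agent sees these as they are produced. A policy maps past visible readings and actions to a distribution over actions. After each episode, the learner may request up to $k$ further readings from that episode, chosen adaptively.

This includes the standard factored POMDP. Its observation variables are static nodes with noiseless visible readings, and they may be completely uninformative. The requested readings then act as noisy annotations supplied during training.

Let $P_\theta^\pi$ be the joint law of all readings and actions under policy $\pi$. The goal is to find $\theta'$ with
$$\sup_\pi\|P_\theta^\pi-P_{\theta'}^\pi\|\le\epsilon.\tag{1}$$
For any reward in $[0,1]$ that is a function of the readings and actions, an optimal policy of $\theta'$ is then $\epsilon$-optimal in $\theta$.

Let $d_{\theta,v}^\pi$ be the law of $z_{U_v}$ under $\theta$ and $\pi$. A *configuration* is a pair $(v,c)$ with $c\in[S]^{U_v}$. There are at most $M=NS^\kappa$ configurations. A *planner* takes an explicit model $\theta'$ and a configuration $(v,c)$. It returns a policy maximizing $d_{\theta',v}^\pi(c)$, together with the maximum. The planner uses no samples.

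## 4 Learning with $\kappa+2$ readings

### 4.1 Algorithm design

**Local tables:** Let $\rho=(\rho_v)_v$, where $\rho_v$ is any distribution on $[S]^{U_v}$. Define the window law
$$\nu_v(z_{W_v},b)=\rho_v(z_{U_v})A_v^{-1}T_v(z_v\mid z_{U_v},b).\tag{2}$$
For $u\in W_v$, the *table* $p_{v,u}(\theta,\rho)$ is the law of $(x_{W_v},y_u,b)$ obtained by applying the sensors to $\nu_v$. It involves at most $\kappa+2$ readings. The tables are indexed by $\mathcal I=\{(v,u):u\in W_v\}$, and $|\mathcal I|\le(\kappa+1)N$.

To sample a table with $\rho_v=d_{\theta,v}^\pi$, run $\pi$ until the slice of $v$ has been generated. If $v$ is a transition node, replace the last action by a uniformly random one. No reading in $W_v$ then influences $(z_{W_v},b_v)$, so the sample has the required law.

**Fitting one node at a time:** Given empirical tables $\widehat p_{v,u}$ and an accuracy $\zeta$, the procedure FIT has two stages. Put $\bar\alpha=\alpha/2$.

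1. For each node $u$, concatenate the tables $\widehat p_{v,u}$ over all $v$ with $u\in W_v$. This gives an array $\widehat p_u$ indexed by $o_u$ and a *context* $\xi=(v,x_{W_v\setminus u},b)$. Minimize $\|E_u'\widetilde\mu-\widehat p_u\|$ over sensor pairs $(X_u',Y_u')$ and nonnegative arrays $\widetilde\mu(z_u,\xi)$. The sensors range over the $\bar\alpha$-revealing stochastic matrices whose entries are multiples of $1/\lceil2D/\zeta\rceil$.
2. Fix these sensors. For each $v$, choose a window law $\nu_v'$ of the form (2) that minimizes the sum, over $u\in W_v$, of the distances between its tables and $\widehat p_{v,u}$. Read off $\rho_v'$ and $T_v'$, choosing $T_v'$ arbitrarily where $\rho_v'$ vanishes.

The first stage solves a linear program for each pair of grid sensors. The second stage is also a linear program, since (2) only requires $b$ to be uniform and independent of $z_{U_v}$.

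**Exploration and termination:** The algorithm looks for a configuration of the fitted model that some policy reaches much more often than the data do. It stops when there is none. Set
$$\tau=\frac{\epsilon}{4M},\qquad \tau_0=\frac{\tau}{6M},\qquad J=1+M\left\lceil\log_2\frac1{\tau_0}\right\rceil,$$
$$\zeta=\frac{\tau\bar\alpha^{2\kappa+4}}{2400(\kappa+1)^2NAJ},\qquad m_0=\left\lceil\frac2{\zeta^2}\left(AD^{\kappa+2}+\ln\frac{J|\mathcal I|}\delta\right)\right\rceil.$$

> **Algorithm 1**
>
> Choose any policy $\pi_1$. For $j=1,\dots,J$:
>
> 1. For each $(v,u)\in\mathcal I$, form $\widehat p_{v,u}$ from $m_0$ fresh episodes. Each episode rolls in with a policy drawn uniformly from $\pi_1,\dots,\pi_j$.
> 2. Compute $(\theta',\rho')$ by FIT.
> 3. Call the planner on $\theta'$ for every configuration $(v,c)$.
> 4. If a returned policy $\pi$ has $d_{\theta',v}^\pi(c)>j\rho_v'(c)+\tau$, set $\pi_{j+1}=\pi$. Otherwise stop and output $\theta'$.

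### 4.2 Theoretical results on sample complexity

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$, and suppose Assumption 3.1 holds. Algorithm 1 requests at most $\kappa+2$ readings per episode. With probability at least $1-\delta$, it outputs a model satisfying (1). The number of episodes is*
$$\widetilde O\left(\frac{(\kappa+1)^5N^8A^3S^{5\kappa}D^{\kappa+2}(2/\alpha)^{4\kappa+8}}{\epsilon^2}\right),$$
*where $\widetilde O$ hides powers of $\log(M/(\epsilon\delta))$. The algorithm makes at most $JM$ planner calls. For fixed $S,D,\kappa$, its computation apart from planning and executing policies is polynomial in $N,A,1/\alpha,1/\epsilon$ and $\log(1/\delta)$.*

Visible readings need not be requested. So if every $x_v$ is visible, one request per episode suffices. If both sensors of every node are visible, the theorem applies to ordinary online RL with no side information. The exponent of $1/\epsilon$ is optimal, since the model includes the estimation of a coin's bias.

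For comparison, the bound of Chen et al. (2023a) for revealing POMDPs, as stated in Chen et al. (2023b), is at least quadratic in the number of states and in the inverse revealing constant, and linear in the number of observations. Even if every $x_v$ is visible, it gives a factor $(S^2D/\alpha^2)^n$ here. It also depends on the number of joint actions, whereas $A$ counts only local actions. To our knowledge, Theorem 4.1 is the first polynomial guarantee for factored POMDPs that allows both unknown noisy sensors and arbitrary transition tables.

The main ingredient is a comparison theorem. Say that $\pi$ is *$(C,t)$-covered by $\rho$ in $\theta$* if $d_{\theta,v}^\pi(c)\le C\rho_v(c)+t$ for every configuration $(v,c)$.

**Theorem 4.2 (Local agreement implies global agreement).** *Let $\theta,\theta'$ be models on the same graph with $\alpha$-revealing sensors. For arbitrary $\rho,\rho'$ and $C,t\ge0$, put*
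$$\Delta=\sum_{(v,u)\in\mathcal I}\|p_{v,u}(\theta,\rho)-p_{v,u}(\theta',\rho')\|,\qquad B=27AC\alpha^{-\kappa-2}\Delta+3Mt.$$
*If $\pi$ is $(C,t)$-covered by $\rho$ in $\theta$, then*

1. *$\|P_\theta^\pi-P_{\theta'}^\pi\|\le B$;*
2. *$\pi$ is $(C,B)$-covered by $\rho'$ in $\theta'$.*

A single slice is an arbitrary Bayesian network. Taking $H=A=C=1$ and $t=0$, with $\rho,\rho'$ the actual parent marginals, gives the following.

**Corollary 4.3 (Subadditivity for hidden networks).** *Let $P,P'$ be the laws of the readings of two Bayesian networks on the same graph, with in-degree at most $\kappa$ and $\alpha$-revealing sensors. Then*
$$\|P-P'\|\le27\alpha^{-\kappa-2}\sum_v\sum_{u\in W_v}\|P_{x_{W_v},y_u}-P'_{x_{W_v},y_u}\|.$$

The second reading cannot be dropped from this inequality. Consider a uniform sign with two noiselessly observed children. In one model, its sensor has correlation $1$ with it and each child has correlation $1/2$. In the other, these values are exchanged. The laws of $x_{W_v}$ agree for every $v$, but the correlation between the children is $1/4$ in the first model and $1$ in the second.

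Appendix A proves both theorems in three steps. **Step 1** couples the hidden values that two models assign to one node. **Step 2** combines these couplings along a trajectory. **Step 3** shows that sensors fitted separately are jointly compatible with the data.

## 5 Hardness with $\kappa+1$ readings

A window contains at most $\kappa+1$ variables, and Algorithm 1 reads one of them twice. The extra reading is necessary.

**Theorem 5.1.** *Fix $\kappa\ge2$. For every $m\ge1$, there is a family of $2^m$ models with a common graph of in-degree at most $\kappa$, a common reward, two actions, and*
$$S=4,\qquad D=6,\qquad\alpha=1/3,\qquad n,H=O_\kappa(m),$$
*with the following property. Suppose a learner requests at most $\kappa+1$ readings per episode and, on every model in the family, returns a $1/4$-optimal policy with probability at least $1/2$. Then its episode budget is at least $2^{m-1}-1$.*

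The construction is a combination lock. Each bit of the combination is the parity of three random bits, and $\kappa+1$ readings expose at most two of them. The environment checks the agent's guess by a secure computation. The proof is in Appendix B.

## 6 Conclusion

With two unknown revealing sensors per variable and fixed $\kappa\ge2$, factored POMDPs are learnable from polynomially many episodes exactly when the learner may request at least $\kappa+2$ readings per episode. Several questions remain. We have not optimized the polynomial, we assume a known graph, and the sensor search is exponential in $SD$. The threshold is a worst case over the choice of visible readings. Our lower bound does not cover the special case in which every first reading is visible, or models with three sensors per variable.

---

# Supplementary Materials

## A Proof of Theorems 4.1 and 4.2

**Proof Overview:** Step 1 turns a signed relation between two sets of hidden states into a coupling by stochastic matrices. Step 2 uses these matrices to place both models on one probability space, so that sensors are inverted only within a single window. Step 3 analyzes FIT. A doubling argument then bounds the number of rounds. Standard tools are collected in Appendix C.

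### A.1 Step 1: Coupling the hidden values at one node

Let $\Omega=[S]\times[D]^2\times[S]$, with elements $\omega=(z,o,z')$.

**Lemma A.1 (Coupling).** *Let $X,Y,X',Y'$ be $\alpha$-revealing, with joint emission matrices $E,E'$. Let $\mu,\mu'$ be nonnegative arrays on $[S]\times\Xi$, where $\Xi$ is finite, and put $\beta=\|E\mu-E'\mu'\|$. There are stochastic matrices $K,K'$ from $[S]$ to $\Omega$ such that:*

1. *under $K(s)$, we have $z=s$ and $o\sim E(s)$;*
2. *under $K'(t)$, we have $z'=t$ and $o\sim E'(t)$;*
3. *$\|K\mu-K'\mu'\|\le7\beta/\alpha^2$.*

*Proof.* Write $\mu(s,\cdot)=q_sR_s$ and $\mu'(t,\cdot)=q_t'R_t'$, where $R_s,R_t'$ are probability vectors on $\Xi$. They are chosen arbitrarily for rows of zero mass. The array
$$G=\sum_sq_sX(s)\otimes Y(s)\otimes R_s-\sum_tq_t'X'(t)\otimes Y'(t)\otimes R_t'$$
has norm $\beta$.

**I) A signed relation.** Define
$$g_{st}=(Y'^\dagger Y(s))_t,\qquad r_s=(I-Y'Y'^\dagger)Y(s),\qquad\gamma_{st}=q_sg_{st},$$
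$$g'_{st}=(X^\dagger X'(t))_s,\qquad r_t'=(I-XX^\dagger)X'(t),\qquad\gamma'_{st}=q_t'g'_{st}.$$
Put $e_{st}=\|\gamma_{st}R_s-\gamma'_{st}R_t'\|$. Applying $X^\dagger\otimes Y'^\dagger$ to the first two coordinates of $G$ gives
$$\sum_{s,t}e_{st}\le\beta/\alpha^2.\tag{3}$$
The map $X^\dagger\otimes(I-Y'Y'^\dagger)$ annihilates the second sum in $G$, and $(I-XX^\dagger)\otimes Y'^\dagger$ annihilates the first. Both have norm at most $2/\alpha^2$. Hence
$$\sum_sq_s\|r_s\|\le2\beta/\alpha^2,\qquad\sum_tq_t'\|r_t'\|\le2\beta/\alpha^2.\tag{4}$$

Summing the coordinates of $\gamma_{st}R_s-\gamma'_{st}R_t'$ shows that $|\gamma_{st}-\gamma'_{st}|\le e_{st}$. The triangle inequality then gives $|\gamma_{st}|\,\|R_s-R_t'\|\le2e_{st}$. Let $f:\mathbb R^\Xi\to\mathbb R$ be $1$-Lipschitz with $f(0)=0$. Since $|f|\le1$ on probability vectors,
$$|\gamma_{st}f(R_s)-\gamma'_{st}f(R_t')|\le3e_{st}.\tag{5}$$

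**II) A transport problem for each pair of readings.** Fix $o=(x,y)$, and set $w_o(s)=q_sE(o\mid s)$ and $w_o'(t)=q_t'E'(o\mid t)$. By the definitions above,
$$w_o(s)=\sum_t\gamma_{st}X(x\mid s)Y'(y\mid t)+q_sX(x\mid s)r_s(y),$$
$$w_o'(t)=\sum_s\gamma'_{st}X(x\mid s)Y'(y\mid t)+q_t'r_t'(x)Y'(y\mid t).$$

Consider transporting the masses $w_o(s)$, located at $R_s$, to the masses $w_o'(t)$, located at $R_t'$, with $\ell_1$ cost. To balance the totals, add a source $*$ of mass $\sum_tw_o'(t)$ and a target $*$ of mass $\sum_sw_o(s)$, both located at $0$. Let $m_o\ge0$ be an optimal plan. Its cost is
$$c_o=\sum_{s,t}m_o(s,t)\|R_s-R_t'\|+\sum_sm_o(s,*)+\sum_tm_o(*,t).$$
By Lemma C.1, $c_o$ is the supremum of $\sum_sw_o(s)f(R_s)-\sum_tw_o'(t)f(R_t')$ over the functions $f$ in (5). Therefore
$$c_o\le3\sum_{s,t}e_{st}X(x\mid s)Y'(y\mid t)+\sum_sq_sX(x\mid s)|r_s(y)|+\sum_tq_t'|r_t'(x)|Y'(y\mid t).$$
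Summing over $o$ and using (3) and (4), we get $\sum_oc_o\le7\beta/\alpha^2$.

**III) The stochastic matrices.** Define
$$k_o(s,t)=m_o(s,t)+m_o(s,*)/S,\qquad k_o'(s,t)=m_o(s,t)+m_o(*,t)/S.$$
Then $\sum_tk_o(s,t)=w_o(s)$ and $\sum_sk_o'(s,t)=w_o'(t)$. Let $K(s)$ give the point $(s,o,t)$ mass $k_o(s,t)/q_s$, or mass $E(o\mid s)/S$ if $q_s=0$. Define $K'(t)$ symmetrically. Properties 1 and 2 follow. Finally,
$$\|K\mu-K'\mu'\|=\sum_{s,o,t}\|k_o(s,t)R_s-k_o'(s,t)R_t'\|\le\sum_oc_o.\qquad\blacksquare$$

### A.2 Step 2: From windows to trajectories

*Proof of Theorem 4.2.* Let $\nu_v,\nu_v'$ be the window laws (2) of the two models. Let $\beta_{v,u}$ be the distance between their tables $(v,u)$, so that $\Delta=\sum\beta_{v,u}$. Put $p_v=X_{W_v}\nu_v$ and $p_v'=X'_{W_v}\nu_v'$. These are marginals of the tables, so $\|p_v-p_v'\|\le\beta_{v,u}$ for every $u\in W_v$.

**I) One coupling per node.** Fix $u$. Form $\mu$ by concatenating the arrays $X_{W_v\setminus u}\nu_v$ over all $v$ with $u\in W_v$, using $z_u$ as the row index. Form $\mu'$ in the same way. Then $\|E_u\mu-E_u'\mu'\|=\sum_v\beta_{v,u}$. Let $K_u,K_u'$ be given by Lemma A.1. This one pair serves every window that contains $u$.

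Set $L_u=K_uX_u^\dagger$ and $L_u'=K_u'X_u'^\dagger$. Both have norm at most $1/\alpha$. Block $v$ of $K_u\mu-K_u'\mu'$ equals $L_up_v-L_u'p_v'$. Writing $\eta_{v,u}$ for its norm, we obtain
$$\sum_{(v,u)\in\mathcal I}\eta_{v,u}\le7\Delta/\alpha^2.\tag{6}$$

**II) Coupling a window.** We have $\|(L_u-L_u')p_v\|\le\eta_{v,u}+\beta_{v,u}/\alpha$. Replace the at most $\kappa+1$ factors of $L_{W_v}$ one at a time, and then replace $p_v$ by $p_v'$. This gives
$$\begin{aligned}\lambda_v&:=\|K_{W_v}\nu_v-K'_{W_v}\nu_v'\|=\|L_{W_v}p_v-L'_{W_v}p_v'\|\\&\le\alpha^{-\kappa}\sum_{u\in W_v}\left(\eta_{v,u}+\beta_{v,u}/\alpha\right)+\alpha^{-\kappa-1}\beta_{v,v}.\end{aligned}$$
Together with (6),
$$\sum_v\lambda_v\le9\alpha^{-\kappa-2}\Delta.\tag{7}$$

**III) Two processes on one space.** Give each node a value $\omega_v=(z_v,o_v,z_v')\in\Omega$, and define
$$F_v(\cdot\mid\omega_{U_v},b)=K_vT_v(\cdot\mid z_{U_v},b),\qquad F_v'(\cdot\mid\omega_{U_v},b)=K_v'T_v'(\cdot\mid z'_{U_v},b).$$
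Let $Q$ and $Q'$ be the processes generated by these kernels, with actions chosen by $\pi$ from the visible readings. By properties 1 and 2 of Lemma A.1, $(z,o,a)$ follows $\theta$ under $Q$, and $(z',o,a)$ follows $\theta'$ under $Q'$.

Let $\ell_v(\omega_{U_v},b)\in[0,2]$ be the distance between the two kernels. Put $\sigma_v=K_{U_v}\rho_v$ and $\sigma_v'=K'_{U_v}\rho_v'$. The law $K_{W_v}\nu_v$ draws $\omega_{U_v}\sim\sigma_v$, an independent uniform $b$, and then $\omega_v\sim F_v$. The primed law is analogous. Marginalizing gives
$$\|\sigma_v-\sigma_v'\|\le\lambda_v.\tag{8}$$
Comparing both laws with the one that uses $\sigma_v$ and $F_v'$ gives
$$\mathbb E_{\sigma_v}\Big[A_v^{-1}\sum_b\ell_v(\omega_{U_v},b)\Big]\le2\lambda_v.$$
Define $\psi_v(c)=\mathbb E_{\omega_{U_v}\sim K_{U_v}(c)}\max_b\ell_v(\omega_{U_v},b)$. It follows that
$$0\le\psi_v\le2,\qquad\sum_c\rho_v(c)\psi_v(c)\le2A\lambda_v.\tag{9}$$

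**IV) Final step.** The set $U_v$ lies in one slice. Under $Q$, the $z$-values of a slice are generated without reference to that slice's readings or $z'$-values. Hence $\omega_{U_v}$ has law $K_{U_v}d_{\theta,v}^\pi$ under $Q$. The action may depend on $\omega_{U_v}$, and the maximum in $\psi_v$ accounts for this. Lemma C.2, the coverage hypothesis, (9) and (7) give
$$\|Q-Q'\|\le\sum_{v,c}d_{\theta,v}^\pi(c)\psi_v(c)\le18AC\alpha^{-\kappa-2}\Delta+2Mt.\tag{10}$$
Marginalizing to $(o,a)$ proves the first claim.

For the second claim, fix $(v,c')$. Coverage and (8) give
$$Q(z'_{U_v}=c')\le C\sigma_v(z'_{U_v}=c')+S^\kappa t\le C\rho_v'(c')+C\lambda_v+Mt.$$
Since $d_{\theta',v}^\pi(c')=Q'(z'_{U_v}=c')$, adding (10) and using (7) yields $d_{\theta',v}^\pi(c')\le C\rho_v'(c')+B$. $\blacksquare$

### A.3 Step 3: Separately fitted sensors are compatible

**Proposition A.2.** *Suppose $\zeta\le\alpha$ and $\|\widehat p_{v,u}-p_{v,u}(\theta,\rho)\|\le\zeta$ for all $(v,u)\in\mathcal I$. Then FIT returns $(\theta',\rho')$ with $\bar\alpha$-revealing sensors and*
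$$\Delta\le44(\kappa+1)^2N\bar\alpha^{-\kappa-2}\zeta.$$

*Proof.* Each true sensor $X$ can be rounded to a stochastic grid matrix $\widetilde X$ with $\|X-\widetilde X\|\le\zeta/2$. Then $\|X^\dagger\widetilde X-I\|\le1/2$. So $(X^\dagger\widetilde X)^{-1}X^\dagger$ is a left inverse of $\widetilde X$ with norm at most $2/\alpha$, and the rounded sensors are feasible.

Fix a node $u$ lying in $n_u$ windows. Let $\mu$ be its true concatenated array from Appendix A.2, which has mass $n_u$. The rounded sensors together with $\mu$ attain objective at most $2n_u\zeta$ in the first stage. The minimizer therefore satisfies
$$\|E_u\mu-E_u'\widetilde\mu\|\le3n_u\zeta.$$
Apply Lemma A.1 to $\mu$ and $\widetilde\mu$. Let $\eta_{v,u}$ be the norm of block $v$ of $K_u\mu-K_u'\widetilde\mu$. Since $\sum_un_u=|\mathcal I|$,
$$\sum_{(v,u)\in\mathcal I}\eta_{v,u}\le21\bar\alpha^{-2}|\mathcal I|\zeta.\tag{11}$$

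Let $\Lambda_u$ be the stochastic matrix that applies $K_u$ and keeps only $z'$. Let $\mu_v=X_{W_v\setminus u}\nu_v$ and $\widetilde\mu_v$ denote block $v$ of the two arrays. Marginalizing $\omega$ to $z'$, and separately to $o$, gives
$$\|\Lambda_u\mu_v-\widetilde\mu_v\|\le\eta_{v,u},\qquad\|E_u\mu_v-E_u'\widetilde\mu_v\|\le\eta_{v,u}.$$
Thus $\|(E_u'\Lambda_u-E_u)\mu_v\|\le2\eta_{v,u}$. Inverting the other sensors in the window gives
$$\|(E_u'\Lambda_u-E_u)\nu_v\|\le2\alpha^{-\kappa}\eta_{v,u}.\tag{12}$$

Now consider the candidate $\Lambda_{W_v}\nu_v$ in the second stage. It is a probability distribution under which $b$ is uniform and independent of the parents, so it is feasible. All matrices $E_u$ and $E_u'\Lambda_u$ are stochastic. Replacing them one at a time and using (12) gives
$$\|E'_{W_v}\Lambda_{W_v}\nu_v-E_{W_v}\nu_v\|\le2\alpha^{-\kappa}\sum_{u\in W_v}\eta_{v,u}.$$
The at most $\kappa+1$ tables of window $v$ are marginals of these laws. By (11), the candidates have total distance at most $42(\kappa+1)\bar\alpha^{-\kappa-2}|\mathcal I|\zeta$ from the true tables. Passing to the empirical minimizers adds at most $2|\mathcal I|\zeta$. The claim follows from $|\mathcal I|\le(\kappa+1)N$. $\blacksquare$

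### A.4 Complexity characterization: Proof of Theorem 4.1

In round $j$, put $\rho_v^j=j^{-1}\sum_{i\le j}d_{\theta,v}^{\pi_i}$. Conditional on earlier rounds, the samples for table $(v,u)$ are independent draws from $p_{v,u}(\theta,\rho^j)$. Each table has at most $AD^{\kappa+2}$ entries. By Lemma C.3 and a union bound, with probability at least $1-\delta$ all empirical tables in all rounds are $\zeta$-accurate. We work on this event.

Both $\theta$ and the fitted model are $\bar\alpha$-revealing, so we apply Theorem 4.2 with $\bar\alpha$. Proposition A.2 and the choice of $\zeta$ give, in every round,
$$27Aj\bar\alpha^{-\kappa-2}\Delta\le\frac{27\cdot44}{2400}\,\tau\le\frac\tau2.\tag{13}$$

**Correctness.** If the algorithm stops in round $j$, every policy is $(j,\tau)$-covered by $\rho'$ in $\theta'$. Apply the first claim of Theorem 4.2 with the two models exchanged. For every $\pi$,
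$$\|P_\theta^\pi-P_{\theta'}^\pi\|\le\tau/2+3M\tau\le\epsilon.$$

**Termination.** Suppose round $j$ adds a policy $\pi_{j+1}$. If this policy were $(j,\tau_0)$-covered by $\rho^j$ in $\theta$, the second claim of Theorem 4.2 and (13) would make it $(j,\tau)$-covered by $\rho'$ in $\theta'$, because $\tau/2+3M\tau_0=\tau$. This contradicts its selection. Hence some configuration $(v,c)$ satisfies
$$1\ge d_{\theta,v}^{\pi_{j+1}}(c)>\tau_0+\sum_{i\le j}d_{\theta,v}^{\pi_i}(c).$$
The quantity on the right is nondecreasing in $j$ and at least $\tau_0$. In this round it is below $1$ and more than doubles. This can happen at most $\lceil\log_2(1/\tau_0)\rceil$ times for each configuration. So at most $J-1$ policies are added, and the algorithm stops by round $J$.

**Cost.** The number of episodes is at most $J|\mathcal I|m_0$. Substituting $J=\widetilde O(M)$ and $M=NS^\kappa$ gives the stated bound. For each node, FIT examines at most $(\lceil2D/\zeta\rceil+1)^{2SD}$ sensor pairs. Testing whether a sensor is $\bar\alpha$-revealing is a linear program. For fixed $S,D,\kappa$, the number and size of all linear programs are polynomial. $\blacksquare$

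## B Proof of Theorem 5.1

### B.1 The construction

The models are indexed by a secret $s\in\{0,1\}^m$.

**Encoding the secret.** For each $j\in[m]$, the first slice contains an independent node $u_j$. Its value is uniform on the four triples of bits satisfying
$$u_{j,1}\oplus u_{j,2}\oplus u_{j,3}=s_j.$$
We identify a triple with its first two bits, so that the state space is $[4]$ for every $s$. Each of the two sensors of $u_j$ independently picks a uniform $i\in[3]$ and reports $(i,u_{j,i})$.

These sensors are $1/3$-revealing. Indeed, define
$$X^\dagger(u,(i,b))=\tfrac14\left(1+3(-1)^{u_i\oplus b}\right).$$
Each column has entries $1,1,-\frac12,-\frac12$, so the norm is $3$. Moreover,
$$(X^\dagger X)(u,\bar u)=\tfrac14\Big(1+\sum_i(-1)^{u_i\oplus\bar u_i}\Big)=\mathbf 1\{u=\bar u\},$$
because distinct triples of equal parity differ in exactly two places. Every other node holds a bit and has noiseless sensors.

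**Sharing the bits.** The first slice also contains independent fair bits $w_{j,i,l}$ for $j\in[m]$, $i\in[3]$ and $l\in[\kappa-1]$. The second slice copies them and computes
$$w_{j,i,\kappa}=u_{j,i}\oplus w_{j,i,1}\oplus\dots\oplus w_{j,i,\kappa-1}.$$
Each such node has $\kappa$ parents. The nodes $u_j$ are never used again. Note that $s_j=\bigoplus_{i,l}w_{j,i,l}$.

**Checking the guess.** The first $m$ binary actions are stored as a string $a$, and later actions have no effect. Introduce $3\kappa+1$ parties. Party $(i,l)\in[3]\times[\kappa]$ has input $(w_{j,i,l})_{j\in[m]}$, and the last party has input $a$. They compute
$$\mathbf 1\Big\{a_j=\bigoplus_{i,l}w_{j,i,l}\text{ for all }j\Big\}=\mathbf 1\{a=s\}.$$
Since $\kappa\ge2$, we have $\kappa+1<(3\kappa+1)/2$. Lemma C.4 therefore gives a protocol of size $O_\kappa(m)$ that is private against any $\kappa+1$ parties.

The environment evaluates this protocol one gate per slice, copying earlier wires forward. Its random bits are parentless nodes. The graph does not depend on $s$, it has in-degree at most $\kappa$, and $n,H=O_\kappa(m)$. The only visible reading is that of the output bit in the last slice, and this bit is the reward. Every node other than the $u_j$ is a function of one party's view.

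### B.2 Indistinguishability

**Lemma B.1.** *Fix $a$ and any set of at most $\kappa+1$ readings. Their joint law depends on $s$ only through $\mathbf 1\{a=s\}$.*

*Proof.* Let $k_j\le2$ be the number of selected readings of $u_j$. The other selected readings are functions of the views of a set $\mathcal P$ of at most $\kappa+1-\sum_jk_j$ parties.

Condition on all $u_j$, their readings, and all inputs. The protocol's random bits are independent of these. By Lemma C.4, the conditional law of the views of $\mathcal P$ is determined by the inputs of $\mathcal P$ and by $\mathbf 1\{a=s\}$. It therefore suffices to show that the inputs of $\mathcal P$ and the selected readings of the $u_j$ have a joint law independent of $s$.

These variables are independent across $j$, so fix $j$. Call $i\in[3]$ *complete* if $\mathcal P$ contains all $\kappa$ parties $(i,l)$. Given $u_j$, the three groups of shares are independent. If $i$ is not complete, the shares of that group held by $\mathcal P$ are uniform whatever $u_j$ is. If $i$ is complete, their law depends only on $u_{j,i}$.

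The number of complete indices is at most $\lfloor(\kappa+1-k_j)/\kappa\rfloor$. This is $0$ when $k_j=2$ and at most $1$ otherwise. Condition on the indices picked by the sensors, which are independent of everything else. The variables in question are then generated, by a rule that does not involve $s_j$, from at most two coordinates of $u_j$. Any two coordinates are independent fair bits for either value of $s_j$. $\blacksquare$

### B.3 Counting guesses

*Proof of Theorem 5.1.* Given $a$, the probability of a transcript of adaptive requests is the product of the learner's own choice probabilities and the joint probability of the requested readings. By Lemma B.1, the law of the transcript depends on $s$ only through $\mathbf 1\{a=s\}$.

Define a *null run* by answering each episode according to the common law for $a\ne s$. The null run does not depend on $s$. For each $s$, the real run can be coupled to agree with it until the learner first plays $s$.

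Suppose the learner uses at most $t$ episodes, so the null run plays at most $t$ strings. Nothing is visible before the last slice, so its output policy induces a fixed distribution over strings. The optimal value is $1$. Hence this policy is $1/4$-optimal only if it plays $s$ with probability at least $3/4$, which holds for at most one $s$. For a uniformly random secret, the learner therefore succeeds with probability at most $(t+1)2^{-m}$. Success probability $1/2$ requires $t\ge2^{m-1}-1$. $\blacksquare$

## C Auxiliary Lemmas

**Lemma C.1 (Kantorovich–Rubinstein duality; see Villani, 2009).** *Let $w,w'$ be finitely supported nonnegative measures of equal mass on a normed space. The minimum cost of transporting $w$ to $w'$, with cost given by the norm, equals the supremum of $\int f\,dw-\int f\,dw'$ over $1$-Lipschitz functions $f$ with $f(0)=0$.*

**Lemma C.2 (Simulation).** *Suppose $Q,Q'$ generate a finite sequence using conditional laws $F_i,F_i'$. Then*
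$$\|Q-Q'\|\le\sum_i\mathbb E_Q\|F_i(\cdot\mid\text{past})-F_i'(\cdot\mid\text{past})\|.$$

*Proof.* Let $Q_i$ use $F_1,\dots,F_i$ and the primed kernels afterwards. The distance between $Q_i$ and $Q_{i-1}$ is at most the $i$th summand, because their later kernels are stochastic and identical. $\blacksquare$

**Lemma C.3 (Empirical distributions).** *If $\widehat p$ is the empirical law of $m$ independent samples from a distribution $p$ on $k$ points, then $\Pr(\|\widehat p-p\|>\zeta)\le2^ke^{-m\zeta^2/2}$.*

*Proof.* The norm is twice the maximum of $\widehat p(F)-p(F)$ over subsets $F$. Apply Hoeffding's inequality to each subset. $\blacksquare$

**Lemma C.4 (Private computation; Ben-Or et al., 1988; Asharov and Lindell, 2017).** *Let $\ell$ parties hold the inputs of a Boolean function $f$ that has a fan-in-two circuit of size $g$, counting input wires. Let $t<\ell/2$. There is a protocol that always outputs $f$ and has the following properties.*

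1. *Its local computations together form a fan-in-two Boolean circuit of size $O_\ell(g)$, acting on the inputs and on independent fair bits.*
2. *For any set of at most $t$ parties, the joint law of their views depends on the inputs only through their own inputs and the value of $f$. A view consists of a party's input, random bits and received messages.*

This is the protocol for honest-but-curious parties, run over a field of characteristic two with more than $\ell$ elements.
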